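# A Short Proof of Finite-Sample Convergence for Tri-level Distributionally Robust Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tri-level distributionally robust preference optimization (TPO) trains a policy against shifts in group weights, prompts and preference labels. Jian and Yang (2026) proved that its empirical minimizer approaches the population minimizer at rate $n_{\min}^{-1/4}$, using covering numbers, Dudley's entropy integral and Rademacher complexity. We give an elementary proof that needs none of these. We freeze the adversary at one deterministic parameter, chosen using the mean of the estimator on the failure event. The robust loss then lies above a single quadratic, whose sampling error is controlled by a variance computation. The only concentration result we use is the bounded differences inequality. We recover the theorem under the same assumptions, with the explicit constant $C=1/2$ and without the factor $\sqrt d$.

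## 1 Introduction

Direct Preference Optimization (DPO) (Rafailov et al., 2023) fits a policy to pairwise comparisons through a logistic loss. Its robust variants guard against a mismatch between training and deployment (Xu et al., 2025). TPO (Jian and Yang, 2026) combines worst-case group reweighting, adversarial prompt perturbation and a margin penalty. Its main theorem bounds the distance between the empirical and population minimizers for log-linear policies.

The original proof, the only one we know of, passes through six lemmas. Most of the work goes into uniform convergence of the robust loss over the parameter ball. This step is costly because the worst-case perturbation changes with the parameter, possibly discontinuously, so the loss is treated as a general Lipschitz class. A union bound over a single net would lose a logarithmic factor, and the proof uses chaining.

Two observations let us skip this step. **First**, showing that a distant parameter cannot minimize the empirical objective requires only a *lower* bound on that objective. Freezing the adversary at any one parameter gives such a bound, and Taylor's formula makes it quadratic. **Second**, the linear term of this quadratic needs to be nonnegative only *on average over the failure event*. A suitable choice of the freezing point ensures this. Table 1 compares the two proofs. Our contributions are the following.

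- **An elementary proof.** The argument consists of a Taylor bound, a variance computation, and one application of Jensen's inequality to exponential moments. It uses no lemma from the original paper.
- **A slightly stronger bound.** The unspecified universal constant becomes explicit, and the factor $\sqrt d$ disappears.

**Table 1: Ingredients of the two proofs.**

| Ingredient | Jian and Yang (2026) | This paper |
|---|:-:|:-:|
| Curvature of the logistic loss | ✓ | ✓ |
| Bounded differences inequality | ✓ (inside the Rademacher bound) | ✓ |
| Symmetrization and Rademacher complexity | ✓ | ✗ |
| Volumetric covering bound | ✓ | ✗ |
| Dudley's entropy integral | ✓ | ✗ |
| Strong convexity lemma for the robust objective | ✓ | ✗ |
| Variance of a sample mean, conditioning on an event | ✗ | ✓ |

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. An observation $u=(h,y^+,y^-)$ consists of a prompt embedding and an ordered pair of responses. Group $g\in[m]$ supplies $n_g$ i.i.d. observations with law $P_g$, and $n_{\min}=\min_g n_g$. Different groups need not be independent. For a function $\xi$ of $u$, we denote its population mean by $P_g\xi$ and its sample mean by $\widehat P_g\xi$.

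**The TPO objective.** Let $\phi$ be a measurable feature map into $\mathbb R^d$. For a prompt perturbation $\Delta$, put
$$
z(u,\Delta)=\phi(h+\Delta,y^+)-\phi(h+\Delta,y^-).
$$
For log-linear policies $\pi_\theta(y\mid h)\propto e^{\langle\theta,\phi(h,y)\rangle}$, the normalizing constants cancel in the DPO margin. The margin is therefore $\beta\langle z(u,\Delta),\theta-\theta_{\rm ref}\rangle$, where $\beta>0$.

Fix $\rho_g^S\in[0,1]$, $\rho_g^X\ge0$ and $\gamma_g>0$. The robust loss of group $g$ is
$$
\ell_g(\theta,u)=\sup_{\Delta}\Big\{f_g\big(\beta\langle z(u,\Delta),\theta-\theta_{\rm ref}\rangle\big)-\frac{\gamma_g}{2}\|\Delta\|^2\Big\},
\qquad
f_g(x)=\log(1+e^{-x})+\rho_g^S[x]_+ .
\tag{1}
$$
The group risks are
$$
\mathcal R_g(\theta)=\gamma_g\rho_g^X+P_g\ell_g(\theta,\cdot),
\qquad
\widehat{\mathcal R}_g(\theta)=\gamma_g\rho_g^X+\widehat P_g\ell_g(\theta,\cdot).
$$
Given a nonempty subset $\mathcal U^\omega$ of the probability simplex on $[m]$, the fixed-penalty TPO objectives are
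$$
\mathcal R(\theta)=\sup_{\omega\in\mathcal U^\omega}\sum_g\omega_g\mathcal R_g(\theta),
\qquad
\widehat{\mathcal R}(\theta)=\sup_{\omega\in\mathcal U^\omega}\sum_g\omega_g\widehat{\mathcal R}_g(\theta).
$$
We take $\mathcal U^\omega$ to be closed, since passing to its closure affects neither these objectives nor the assumptions below.

**Bounded differences.** Let $Z$ be a measurable function of $n$ independent variables, and suppose that replacing any one variable changes $Z$ by at most $c/n$. Then
$$
\mathbb E\,e^{s(Z-\mathbb EZ)}\le e^{s^2c^2/(8n)}\qquad\text{for all }s>0.
\tag{2}
$$
This is the exponential-moment form of McDiarmid's inequality (McDiarmid, 1989; Boucheron et al., 2013, proof of Theorem 6.2).

## 3 Method

### 3.1 Finite-Sample Guarantees

We work under the two assumptions of Jian and Yang (2026).

**Assumption 1 (Bounded log-linear policies).** The bound $\|\phi\|\le C_\phi$ holds at all clean and perturbed prompts. The parameter set is $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$ with $B>0$, and $\theta_{\rm ref}\in\Theta$.

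**Assumption 2 (Coverage).** For every $g$ and $\theta\in\Theta$, the supremum in (1) is attained at a measurable $\Delta_{g,\theta}(u)$. Write $z_{g,\theta}(u)=z(u,\Delta_{g,\theta}(u))$. For some $\lambda>0$, and for all such maximizers,
$$
\sum_g\omega_g\,P_g\big[z_{g,\theta}z_{g,\theta}^\top\big]\succeq\lambda I_d
\qquad(\theta\in\Theta,\ \omega\in\mathcal U^\omega).
$$

Let $\theta^\star$ minimize $\mathcal R$ over $\Theta$, and let $\widehat\theta$ be a measurable minimizer of $\widehat{\mathcal R}$ over $\Theta$. Set
$$
M=4\beta BC_\phi,\qquad
\kappa=\frac{\beta^2e^{M}}{(1+e^{M})^2},\qquad
K_g=\log(1+e^M)+\rho_g^SM,\qquad
\sigma=\max_g\frac{K_g}{\sqrt{n_g}} .
$$

**Theorem 1 (Finite-sample convergence).** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|\widehat\theta-\theta^\star\|\le
2\sqrt{\frac{1}{\kappa\lambda}\max_{g\in[m]}\left[\frac{K_g}{\sqrt{n_g}}+K_g\sqrt{\frac{\log(2m/\delta)}{2n_g}}\right]}\;.
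\tag{3}
$$

Appendix A gives the proof.

**Remark 1 (The original statement).** Theorem 1 of Jian and Yang (2026) is (3) with the term $K_g/\sqrt{n_g}$ replaced by $2A_g\sqrt{d/n_g}$. Here
$$
A_g=CK_g\sqrt{\log(e+3BL_g/K_g)},\qquad L_g=2\beta C_\phi(1+\rho_g^S),
$$
and $C$ is a universal constant. Since $A_g\ge CK_g$ and $d\ge1$, the bound (3) implies their theorem with $C=1/2$.

### 3.2 Freezing the Adversary

Fix a point $a\in\Theta$, and keep the group weights and perturbations that are worst for $a$. This yields a quadratic $F\le\mathcal R$ with
$$
F(\theta)\ge\mathcal R(a)+\langle v,\theta-a\rangle+\frac{\kappa\lambda}{2}\|\theta-a\|^2 .
$$
The same quadratic lies below $\widehat{\mathcal R}$, up to the sampling error of its coefficients.

The obstacle is the linear term. The natural choice $a=\theta^\star$ does not remove it: $\mathcal R$ can have a kink at $\theta^\star$, so $v$ need not satisfy the first-order optimality condition. We instead move $a$ slightly from $\theta^\star$ toward the mean of $\widehat\theta$ on the failure event. Because $\theta^\star$ is a minimizer, the slope in that direction is nonnegative. The linear term then has nonnegative mean on the failure event, and this is all the proof needs.

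## 4 Related Work

**Robust Preference Optimization.** The objective, the assumptions and the convergence statement are due to Jian and Yang (2026). Xu et al. (2025) earlier stated $n^{-1/4}$ rates for Wasserstein and KL variants of DPO, combining concentration with strong convexity. Bounding the curvature of the logistic loss on bounded margins is standard in this area (Zhu et al., 2023). Freezing the worst-case choices also appears in Jian and Yang's proof of population strong convexity, and we use it to control the sampling error as well. Sahu and Wells (2025) report faster rates for robust objectives with a single ambiguity set, using localized Rademacher complexity.

**Stochastic Convex Optimization.** The closest argument we know is that of Carmon et al. (2023). They bound the empirical risk from below using tangents at the population minimizer, and control the linear part by the variance of a vector mean. We share both ideas. Their proof also selects subgradients through an interchange theorem and handles the remainder with a net. Here the choice of $a$ replaces the selection, and the explicit quadratic term replaces the net. Entropy-free bounds are also known for strongly convex or regularized empirical problems (Shalev-Shwartz et al., 2010; Liu and Tong, 2024). Our empirical objective is unregularized and need not be strongly convex.

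**Classical Devices.** Stepping slightly away from a minimizer and then letting the step vanish is Minty's trick (Minty, 1962). Proving a tail bound by conditioning on an event is familiar from Marton (1986). Our estimate of the expected maximum is the usual exponential-moment bound (Boucheron et al., 2013, Section 2.5). Kur et al. (2023) study least-squares estimators by centering them at their mean.

## 5 Conclusion

The convergence theorem for TPO does not require uniform convergence of the robust loss. One quadratic lower bound, anchored using the conditional mean of the estimator, proves it with an explicit constant and a smaller leading term.

## Appendix A: Proof of Theorem 1

Since $\|z\|\le2C_\phi$ and $\Theta$ has diameter $2B$, every margin lies in $[-M,M]$. On this interval $0\le f_g\le K_g$. Taking $\Delta=0$ in (1) for the lower bound, and dropping the penalty for the upper bound, gives
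$$
0\le\ell_g\le K_g .
\tag{4}
$$
Each $\ell_g(\cdot,u)$ is a supremum of uniformly Lipschitz functions and is therefore continuous. Hence the suprema over $\Theta$ below are measurable.

**Lemma 1 (Quadratic lower bound).** *Fix $a\in\Theta$ and $g\in[m]$. There is a measurable function $b_g$ with $\|b_g\|\le2\beta C_\phi$ such that, for all $\theta\in\Theta$ and all $u$,*
$$
\ell_g(\theta,u)\ \ge\ q_g(\theta,u):=\ell_g(a,u)+\langle b_g(u),\theta-a\rangle+\frac\kappa2\langle z_{g,a}(u),\theta-a\rangle^2 .
$$

*Proof.* On $[-M,M]$, the second derivative of $\log(1+e^{-x})$ is $e^x/(1+e^x)^2\ge\kappa/\beta^2$. Also, $[x]_+$ is convex. So for $x,x_0\in[-M,M]$,
$$
f_g(x)\ge f_g(x_0)+p\,(x-x_0)+\frac{\kappa}{2\beta^2}(x-x_0)^2,
\qquad
p=-\frac1{1+e^{x_0}}+\rho_g^S\mathbf 1\{x_0>0\}\in[-1,1].
$$
Apply this with $x=\beta\langle z_{g,a}(u),\theta-\theta_{\rm ref}\rangle$ and $x_0=\beta\langle z_{g,a}(u),a-\theta_{\rm ref}\rangle$, and subtract $\frac{\gamma_g}2\|\Delta_{g,a}(u)\|^2$ from both sides. By (1), the left side is at most $\ell_g(\theta,u)$. The right side equals $q_g(\theta,u)$ with $b_g=\beta p\,z_{g,a}$. ∎

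**Lemma 2 (Sampling error of the quadratic).** *For every fixed $a\in\Theta$,*
$$
\mathbb E\sup_{\theta\in\Theta}\,(P_g-\widehat P_g)\,q_g(\theta,\cdot)\le\frac{2K_g}{\sqrt{n_g}} .
$$

*Proof.* Put $w=(\theta-a)/(2B)$, so that $\|w\|\le1$ and $\|ww^\top\|\le1$. Then
$$
q_g=\frac{K_g}2+\xi_0+\langle\xi_1,w\rangle+\langle\xi_2,ww^\top\rangle,
$$
where
$$
\xi_0=\ell_g(a,\cdot)-\frac{K_g}2,\qquad \xi_1=2Bb_g,\qquad \xi_2=2\kappa B^2z_{g,a}z_{g,a}^\top .
$$
By Cauchy–Schwarz, the supremum in the lemma is at most $\sum_{j=0}^2\|(P_g-\widehat P_g)\xi_j\|$. Using (4), $M\le K_g$ and $\kappa/\beta^2\le e^{-M}\le1/M$, we get
$$
|\xi_0|\le\frac{K_g}2,\qquad
\|\xi_1\|\le M\le K_g,\qquad
\|\xi_2\|\le\frac{\kappa M^2}{2\beta^2}\le\frac{K_g}2 .
$$
By independence within the group, $\mathbb E\|(P_g-\widehat P_g)\xi_j\|^2\le P_g\|\xi_j\|^2/n_g$. Taking square roots and summing over $j$ proves the lemma. ∎

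**Proof of Theorem 1.** Put
$$
\mu=\kappa\lambda,\qquad r=2\sigma\Big(1+\sqrt{\tfrac12\log(2m/\delta)}\Big).
$$
The bound (3) fails exactly on the event
$$
\mathcal E=\Big\{\frac\mu2\|\widehat\theta-\theta^\star\|^2>r\Big\}.
$$
Suppose that $\mathbb P(\mathcal E)>\delta$, and write $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal E]$. For $t\in(0,1)$, define
$$
a=(1-t)\,\theta^\star+t\,\mathbb E'\widehat\theta\ \in\Theta .
$$
The point $a$ is deterministic, so both lemmas apply to it. Choose $\omega\in\mathcal U^\omega$ attaining the supremum in $\mathcal R(a)$, and set
$$
F(\theta)=\sum_g\omega_g\big(\gamma_g\rho_g^X+P_gq_g(\theta,\cdot)\big),
\qquad
v=\sum_g\omega_gP_gb_g .
$$

*Step 1: A lower bound on $\mathbb E'F(\widehat\theta)$.* Lemma 1 and Assumption 2 give, for all $\theta\in\Theta$,
$$
\mathcal R(\theta)\ \ge\ F(\theta)\ \ge\ \mathcal R(a)+\langle v,\theta-a\rangle+\frac\mu2\|\theta-a\|^2 .
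\tag{5}
$$
Taking $\theta=\theta^\star$ and using $\mathcal R(a)\ge\mathcal R(\theta^\star)$ shows that $\langle v,a-\theta^\star\rangle\ge0$. Since $\mathbb E'\widehat\theta-a=\frac{1-t}{t}(a-\theta^\star)$, it follows that $\mathbb E'\langle v,\widehat\theta-a\rangle\ge0$. Now take $\theta=\widehat\theta$ in (5) and average:
$$
\mathbb E'F(\widehat\theta)\ \ge\ \mathcal R(\theta^\star)+\frac\mu2\,\mathbb E'\|\widehat\theta-a\|^2 .
\tag{6}
$$

*Step 2: An upper bound on $F(\widehat\theta)$.* Define
$$
X_g=\widehat{\mathcal R}_g(\theta^\star)-\mathcal R_g(\theta^\star),
\qquad
D_g=\sup_{\theta\in\Theta}\big\{P_gq_g(\theta,\cdot)-\widehat P_g\ell_g(\theta,\cdot)\big\},
$$
and let $W$ be the maximum of the $2m$ centered variables $X_g$ and $D_g-\mathbb ED_g$. Because $\ell_g\ge q_g$, Lemma 2 gives $\mathbb ED_g\le2\sigma$. Therefore
$$
F(\widehat\theta)
\ \le\ \widehat{\mathcal R}(\widehat\theta)+\max_gD_g
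\ \le\ \widehat{\mathcal R}(\theta^\star)+\max_gD_g
\ \le\ \mathcal R(\theta^\star)+\max_gX_g+\max_gD_g
\ \le\ \mathcal R(\theta^\star)+2W+2\sigma .
\tag{7}
$$

*Step 3: The cost of conditioning.* Both $X_g$ and $D_g$ depend only on the sample of group $g$. By (4), each changes by at most $K_g/n_g$ when one observation is replaced. Applying (2) under the unconditional law and summing gives $\mathbb Ee^{sW}\le2m\,e^{s^2\sigma^2/8}$ for all $s>0$. By Jensen's inequality,
$$
e^{s\mathbb E'W}\le\mathbb E'e^{sW}\le\frac{\mathbb Ee^{sW}}{\mathbb P(\mathcal E)}\le\frac{2m}{\delta}\,e^{s^2\sigma^2/8}.
$$
The choice $s=\sqrt{8\log(2m/\delta)}/\sigma$ yields
$$
\mathbb E'W\le\sigma\sqrt{\tfrac12\log(2m/\delta)} .
\tag{8}
$$

Together, (6), (7) and (8) give $\frac\mu2\mathbb E'\|\widehat\theta-a\|^2\le r$. Neither $r$ nor $\mathcal E$ depends on $t$, and $a\to\theta^\star$ as $t\downarrow0$. Hence $\frac\mu2\mathbb E'\|\widehat\theta-\theta^\star\|^2\le r$, which contradicts the definition of $\mathcal E$. We conclude that $\mathbb P(\mathcal E)\le\delta$. ∎

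## Appendix B: Limitations

First, although $d$ does not appear in (3), it still enters through the coverage constant. Taking traces in Assumption 2 gives $\lambda\le4C_\phi^2/d$.

Second, the original proof also yields uniform convergence and an excess-risk bound as intermediate results. These are not part of the theorem, and our argument does not recover them.

Third, like the original theorem, ours concerns log-linear policies with fixed penalties $\gamma_g$, and the rate remains $n_{\min}^{-1/4}$.
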